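# Constant-step rounding and a single gradient run for two classes of linear programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Nesterov's complexity theorem for two classes of linear programming problems with $n$ variables and $m\ge 2$ linear forms. These are minimization of the largest absolute value of the forms over a hyperplane, and matrix games with nonnegative entries. Under the nondegeneracy assumptions of the original theorem, relative accuracy $\delta$ is reached in $O(\sqrt{n\ln m}\,(1+\frac1\delta))$ gradient iterations, after a preliminary stage of $O(n^2m\ln m)$ operations. One argument covers both classes. The preliminary stage has a constant step size and rests on the inequality $\det(I+X)\ge 1+\operatorname{tr}X$ for $X\succeq0$. The gradient method runs once, without restarts, and the factor $\ln n$ of the original bound does not appear.

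**Keywords:** linear programming, relative accuracy, ellipsoidal rounding, fast gradient method, complexity bounds.

## 1 Introduction

**Motivation.** Given vectors $a_1,\dots,a_m\in R^n$, $m\ge2$, consider the problem

$$
f^*=\min_x\{f(x):\ x\in K,\ \langle d,x\rangle=1\},\qquad f(x)\stackrel{\rm def}{=}\max_{1\le i\le m}|\langle a_i,x\rangle|, \tag{1.1}
$$

with data of one of two types.

- **Class I.** $K=R^n$, $d\neq0$, and the vectors $a_i$ span $R^n$.
- **Class II.** $K=R^n_+$, $d>0$, all $a_i\ge0$, and $\sum_i a_i>0$.

The first class contains Chebyshev approximation. The second contains nonnegative matrix games and linear packing. The main result of Nesterov [10] (Theorems 4 and 5 there) is that in both classes a feasible point $x$ with $f(x)\le(1+\delta)f^*$, $0<\delta\le 1$, can be found in

$$
O\Big(\frac{\sqrt{n\ln m}}{\delta}\,\ln n\Big)
$$

gradient iterations. The iterations use the metric of an approximate John ellipsoid [7], computed beforehand in $O(n^2m\ln m)$ operations. For Class II this metric is diagonal.

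The proof in [10] has two separate rounding procedures. One uses an exact line search, and the other a damped Newton step for a self-concordant function. The objective is then smoothed by a logarithm of a sum of exponentials. The right smoothing parameter depends on the unknown $f^*$, so the gradient method is restarted on a sequence of shrinking feasible sets.

Parts of this construction have since been simplified or improved. Cohen, Cousins, Lee and Yang [3] round a symmetric polytope by an averaged fixed-point iteration. Their short analysis uses properties of leverage scores and the convexity of $G\mapsto\ln\langle a,G^{-1}a\rangle$; it does not treat diagonal roundings. Richtárik [12] improves the search for $f^*$ by bisection. For minimizing a spectral radius, Nesterov [11] avoids this search by smoothing with a squared $p$-norm. The shortest earlier route we know is to combine [3] and [11] for Class I, and to add the diagonal rounding of [10] for Class II. For Class II there are also methods with a much better dependence on the dimension [1, 4], whose proofs are considerably longer.

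Our proof shortens this route in two places.

1. Both roundings are cases of one statement about positive semidefinite matrices, and a *constant* step proves it. We need no line search, self-concordance or matrix convexity. The bound on the number of steps equals that of [10] for Class I and is smaller for Class II.
2. We move the linear form $\langle d,x\rangle$ into the objective and restore the normalization only at the end. The gradient method then starts from the origin. It needs no projection in Class I, and in Class II it only replaces negative coordinates by zero.

The underlying tools are known. Greedy updates with a determinant potential go back to Wynn [14], Fedorov [6] and Khachiyan [8]. The squared $p$-norm is taken from [11], and it is this idea that removes the restarts and the factor $\ln n$. The scaling relation behind item 2 is used by Dragomir and Nesterov [5], in the opposite direction, for quartic problems. Our gradient scheme is the fast gradient method [9] in the form of [2, 13]. Everything we need about these tools is proved below.

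**Contents.** Section 2 constructs the metric. Section 3 describes the gradient scheme and proves the main result, Theorem 2. In Section 4 we specialize it to the two problems of [10] and compare the constants. The rounding of non-symmetric sets, also discussed in [10], plays no role in these problems and is not considered.

**Notation.** We write $\langle s,x\rangle=\sum_j s^{(j)}x^{(j)}$. Inequalities between vectors are coordinatewise, and $\succeq$ is the semidefinite order on symmetric matrices. For $G\succ0$, put $\|x\|_G=\langle Gx,x\rangle^{1/2}$. The diagonal matrix with diagonal $a$ is $D(a)$. By $Z$ we denote $m$ plus the total number of nonzero entries of $a_1,\dots,a_m$, so that $n\le Z\le m(n+1)$. Complexity is measured in real arithmetic, and an evaluation of an elementary function counts as one operation, as for the exponentials in [10].

## 2 Computing the metric by constant steps

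### 2.1 Families of positive semidefinite matrices

Let $B_1,\dots,B_m\succeq0$ be $n\times n$ matrices with $\sum_iB_i\succ0$. Fix $\gamma>1$ and put

$$
t=\frac{1-\gamma^{-2}}{n},\qquad c(\gamma)=2\ln\gamma-1+\gamma^{-2}>0 .
$$

We use the following procedure.

$$
\boxed{\begin{array}{l}
\textbf{Set } G_0=\frac1m\sum_{i=1}^m B_i.\quad \textbf{For } k\ge0:\\[4pt]
\quad 1.\ \text{If } \operatorname{tr}(G_k^{-1}B_i)\le\gamma^2n \text{ for all } i, \text{ return } G=G_k.\\[4pt]
\quad 2.\ \text{Otherwise take any violating } i \text{ and set } G_{k+1}=\dfrac{G_k+tB_i}{1+t}.
\end{array}} \tag{2.1}
$$

Every $G_k$ is positive definite and is a convex combination of $B_1,\dots,B_m$.

**Theorem 1** *Procedure (2.1) makes at most $n\ln m/c(\gamma)$ updates.*

**Proof:**
For $X\succeq0$ with eigenvalues $\lambda_j$ we have $\det(I+X)=\prod_j(1+\lambda_j)\ge1+\operatorname{tr}X$. At an update, the matrix $X=tG_k^{-1/2}B_iG_k^{-1/2}$ has trace greater than $t\gamma^2n=\gamma^2-1$. Hence

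$$
\frac{\det G_{k+1}}{\det G_k}=\frac{\det(I+X)}{(1+t)^n}\ \ge\ \gamma^2e^{-tn}=e^{c(\gamma)} .
$$

On the other hand, $G_k\preceq\sum_iB_i=mG_0$. Therefore $e^{kc(\gamma)}\le\det G_k/\det G_0\le m^n$. $\square$

### 2.2 Full and diagonal roundings

For problem (1.1) we choose

$$
B_i=a_ia_i^T\ \text{ in Class I},\qquad B_i=D^2(a_i)\ \text{ in Class II}. \tag{2.2}
$$

The assumptions of each class give $\sum_iB_i\succ0$. In Class II all matrices $G_k$ are diagonal.

**Lemma 1** *With the choice (2.2), the output of (2.1) satisfies*

$$
\|x\|_G\le f(x)\quad\forall x\in K,\qquad\qquad f(h)\le\gamma\sqrt n\,\|h\|_G\quad\forall h\in R^n. \tag{2.3}
$$

**Proof:**
For $x\in K$ we have $\langle B_ix,x\rangle\le\langle a_i,x\rangle^2$. In Class I this is an equality. In Class II it compares the sum of the squares of the nonnegative numbers $a_i^{(j)}x^{(j)}$ with the square of their sum. Since $G$ is a convex combination of the $B_i$, the first inequality follows.

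In both classes $\langle a_i,G^{-1}a_i\rangle=\operatorname{tr}(G^{-1}B_i)\le\gamma^2n$, where in Class II we use that $G$ is diagonal. By the Cauchy–Schwarz inequality, $|\langle a_i,h\rangle|\le\gamma\sqrt n\,\|h\|_G$. $\square$

The first inequality in (2.3) also shows that (1.1) has an optimal solution $x^*$ and that $f^*>0$.

Geometrically, (2.3) says that $W\subseteq C\subseteq\gamma\sqrt n\,W$ for the ellipsoid $W=\{s:\langle s,G^{-1}s\rangle\le1\}$. In Class I, $C$ is the convex hull of the points $\pm a_i$, with support function $f$. In Class II it is the convex hull of the boxes $[-a_i,a_i]$, with support function $f(|x^{(1)}|,\dots,|x^{(n)}|)$. These are the two roundings used in [10].

It remains to count operations. We regard $\gamma$ as fixed. For example, $\gamma=2$ gives $t=\frac3{4n}$ and fewer than $2n\ln m$ updates.

- **Class I.** Store $H=G_k^{-1}$ and the numbers $\nu_j=\langle a_j,Ha_j\rangle$, $j=1,\dots,m$. Since $n\le m$, their initial values cost $O(n^2m)$ operations. For an update with index $i$, put $v=Ha_i$. The Sherman–Morrison formula gives the new values
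$$
H^+=(1+t)\Big[H-\frac{t\,vv^T}{1+t\nu_i}\Big],\qquad \nu_j^+=(1+t)\Big[\nu_j-\frac{t\langle a_j,v\rangle^2}{1+t\nu_i}\Big]
$$
in $O(nm)$ operations. Thus $G^{-1}$ is found in $O(n^2m\ln m)$ operations.

- **Class II.** All matrices are diagonal, so one iteration of (2.1) costs $O(Z)$. The total is $O(nZ\ln m)$, which is again within $O(n^2m\ln m)$.

## 3 Minimizing in relative scale without restarts

Let $G$ be the matrix of Lemma 1. For $p>2$, define the seminorm

$$
M(x)=\Big(\frac1m\sum_{i=1}^m|\langle a_i,x\rangle|^p\Big)^{1/p}.
$$

Comparing the sum with its largest term, we get

$$
M(x)\le f(x)\le m^{1/p}M(x),\qquad x\in R^n. \tag{3.1}
$$

In place of (1.1), we minimize over the whole cone $K$ the convex function

$$
F(x)=\tfrac12M^2(x)-\langle d,x\rangle .
$$

This function is differentiable. If $M(x)>0$, then

$$
\nabla F(x)=\frac{M^{2-p}(x)}{m}\sum_{i=1}^m|\langle a_i,x\rangle|^{p-2}\langle a_i,x\rangle\,a_i-d .
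$$

If $M(x)=0$, then $M^2(x+h)=M^2(h)=O(\|h\|_G^2)$, so $\nabla F(x)=-d$. In either case the gradient costs $O(Z)$ operations.

**Lemma 2** *Let $L=(p-1)\gamma^2n$. For all $x,h\in R^n$,*

$$
F(x+h)\le F(x)+\langle\nabla F(x),h\rangle+\tfrac L2\|h\|_G^2. \tag{3.2}
$$

**Proof:**
Put $\psi(s)=\frac12M^2(x+sh)$. By (3.1) and (2.3), $M^2(h)\le\gamma^2n\|h\|_G^2$. So it suffices to show that $\psi''\le(p-1)M^2(h)$ on $R$.

If $M(x+s_0h)=0$ for some $s_0$, then $\psi(s)=\frac12(s-s_0)^2M^2(h)$ and the claim holds. Otherwise $S(s)=M^p(x+sh)$ is positive and twice continuously differentiable. Hölder's inequality with exponents $\frac p{p-2}$ and $\frac p2$ gives

$$
S''=\frac{p(p-1)}m\sum_{i=1}^m|\langle a_i,x+sh\rangle|^{p-2}\langle a_i,h\rangle^2\le p(p-1)\,S^{1-2/p}M^2(h).
$$

Since $\psi=\frac12S^{2/p}$, we obtain

$$
\psi''=\tfrac1pS^{2/p-1}S''-\tfrac{p-2}{p^2}S^{2/p-2}(S')^2\le(p-1)M^2(h).\qquad\square
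$$

Let $\pi$ be the projection onto $K$ in the norm $\|\cdot\|_G$. In Class I it is the identity. In Class II, because $G$ is diagonal, $\pi(x)^{(j)}=\max\{x^{(j)},0\}$. The gradient scheme is as follows.

$$
\boxed{\begin{array}{l}
\textbf{Set } x_0=z_0=0.\quad \textbf{For } k=0,\dots,N-1, \text{ with } \theta_k=\frac2{k+2}:\\[4pt]
\quad 1.\ y_k=(1-\theta_k)x_k+\theta_kz_k.\\[4pt]
\quad 2.\ z_{k+1}=\pi\big(z_k-\frac{k+1}{2L}\,G^{-1}\nabla F(y_k)\big).\\[4pt]
\quad 3.\ x_{k+1}=(1-\theta_k)x_k+\theta_kz_{k+1}.\\[4pt]
\textbf{Return } \hat x=x_N/\langle d,x_N\rangle.
\end{array}} \tag{3.3}
$$

All points $x_k,y_k,z_k$ lie in $K$. The next lemma is the usual estimate for this method (compare [13]).

**Lemma 3** *For every $u\in K$ and $N\ge1$,*

$$
F(x_N)\le F(u)+\frac{2L\|u\|_G^2}{N(N+1)}. \tag{3.4}
$$

**Proof:**
Fix $k$, and write $\theta=\theta_k$, $\beta=\frac L{k+1}$ and $\ell(z)=F(y_k)+\langle\nabla F(y_k),z-y_k\rangle$. By convexity, $\ell\le F$. The point $z_{k+1}$ minimizes the quadratic function $q(z)=\ell(z)+\beta\|z-z_k\|_G^2$ over $K$. Hence $q(z_{k+1})\le q(u)-\beta\|u-z_{k+1}\|_G^2$.

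We have $x_{k+1}-y_k=\theta(z_{k+1}-z_k)$ and $\frac12L\theta\le\beta$. So (3.2) yields

$$
\begin{aligned}
F(x_{k+1})&\le\ell(x_{k+1})+\theta\beta\|z_{k+1}-z_k\|_G^2\ =\ (1-\theta)\ell(x_k)+\theta q(z_{k+1})\\
&\le(1-\theta)F(x_k)+\theta F(u)+\theta\beta\big(\|u-z_k\|_G^2-\|u-z_{k+1}\|_G^2\big).
\end{aligned}
$$

Subtract $F(u)$ and multiply by $(k+1)(k+2)$. The result says that

$$
k(k+1)\,[F(x_k)-F(u)]+2L\|u-z_k\|_G^2
$$

does not increase with $k$. Its value at $k=0$ is $2L\|u\|_G^2$. $\square$

We can now prove the main result.

**Theorem 2** *Let problem (1.1) belong to Class I or Class II, and let $\gamma>1$ and $\delta>0$. Compute $G$ by (2.1), (2.2), and run (3.3) with*

$$
p=1+2\Big(1+\frac1\delta\Big)\ln m,\qquad L=(p-1)\gamma^2n,\qquad N=\Big\lceil2\gamma\sqrt{2n\ln m}\,\Big(1+\frac1\delta\Big)\Big\rceil. \tag{3.5}
$$

*Then $\hat x$ is well defined and feasible for (1.1), and $f(\hat x)\le(1+\delta)f^*$.*

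**Proof:**
Put $\eta=\frac\delta{1+\delta}$. Since $m\ge2$, we have $p>2$. Also, (3.5) gives $m^{1/p}\le e^{\eta/2}$ and $2L/N^2\le\eta/2$.

Apply (3.4) to $u=\tau x^*$ with $\tau=\frac1{(1+\eta)(f^*)^2}$. By (3.1) and (2.3), both $M(u)$ and $\|u\|_G$ are at most $\tau f^*$. Therefore

$$
F(x_N)\le\tfrac12(1+\eta)(\tau f^*)^2-\tau=-\frac1{2(1+\eta)(f^*)^2}.
$$

In particular $F(x_N)<0$, which forces $s=\langle d,x_N\rangle>0$. Thus $\hat x=x_N/s$ is feasible, and $M(\hat x)\ge m^{-1/p}f^*>0$. Completing the square, we find

$$
F(x_N)=\tfrac12s^2M^2(\hat x)-s\ge-\frac1{2M^2(\hat x)} .
$$

The two estimates together give $M^2(\hat x)\le(1+\eta)(f^*)^2$. Since $\eta\le\ln(1+\delta)$, we conclude that

$$
f(\hat x)\le m^{1/p}M(\hat x)\le e^{\eta/2}\sqrt{1+\eta}\,f^*\le e^\eta f^*\le(1+\delta)f^*.\qquad\square
$$

## 4 Chebyshev approximation and nonnegative matrix games

We finish by checking that Theorem 2 gives both complexity bounds of [10], including their constants. The quantity rounded up in (3.5) exceeds one, so

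$$
N\le4\gamma\sqrt{2n\ln m}\,\Big(1+\frac1\delta\Big). \tag{4.1}
$$

### 4.1 The largest absolute value of linear forms

Class I is problem (3.2) of [10]. In particular, minimization of $\max_i|\langle\bar a_i,y\rangle-c_i|$ over $y\in R^{n-1}$ corresponds to $a_i=(\bar a_i,-c_i)$ and $d=(0,\dots,0,1)$. The spanning assumption is the one made in Example 1 of [10].

For any $\gamma>1$, Theorem 4 of [10] bounds the number of gradient iterations by

$$
2e\gamma\,\big(1+\ln(\gamma\sqrt n)\big)\sqrt{2n\ln(2m)}\,\Big(1+\frac1\delta\Big),
$$

which is larger than (4.1). The bound $n\ln m/c(\gamma)$ of our Theorem 1 coincides with estimate (2.5) of [10] for this problem. An iteration of (3.3) costs $O(Z+n^2)=O(nm)$ operations. For fixed $\gamma$ and $\delta\le1$, the total work is

$$
O\Big(n^2m\ln m+\frac{nm\sqrt{n\ln m}}{\delta}\Big).
$$

### 4.2 Matrix games and linear packing

Class II with $d=(1,\dots,1)$ is problem (4.1) of [10], namely minimization of $\max_i\langle a_i,x\rangle$ over the standard simplex. The assumption $\sum_ia_i>0$ is the one made in Section 2.3 of [10]. If it fails, some vertex of the simplex has value zero and is optimal.

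Theorem 5 of [10] takes $\gamma=2$ and bounds the number of gradient iterations by

$$
4e\,\big(1+\ln(2\sqrt n)\big)\sqrt{2n\ln m}\,\Big(1+\frac1\delta\Big),
$$

which is again larger than (4.1).

To compare the preliminary stages, put $\sigma=1-\gamma^{-2}$. Theorem 3 of [10] requires $\gamma^2\ge1+1/\sqrt n$ and allows $n(\ln n+2\ln m)/[\sigma-\ln(1+\sigma)]$ updates. Our Theorem 1 holds for every $\gamma>1$, and its bound is smaller because

$$
c(\gamma)=-\sigma-\ln(1-\sigma)\ \ge\ \tfrac12\sigma^2\ \ge\ \sigma-\ln(1+\sigma).
$$

As $G$ is diagonal, an iteration of (3.3) costs $O(Z)$ operations. For fixed $\gamma$ and $\delta\le1$, the total work is

$$
O\Big(Z\Big[n\ln m+\frac{\sqrt{n\ln m}}\delta\Big]\Big).
$$

Finally, consider the packing problem

$$
v^*=\max_{y\ge0}\{\langle c,y\rangle:\ \langle a_i,y\rangle\le b^{(i)},\ i=1,\dots,m\},
$$

with $b>0$, $c>0$ and the $a_i$ as in Class II. Replace $a_i$ by $a_i/b^{(i)}$ and take $d=c$. The constraints become $y\in K$, $f(y)\le1$, and homogeneity gives $v^*=1/f^*$. Hence $\hat y=\hat x/f(\hat x)$ is feasible and satisfies $\langle c,\hat y\rangle\ge v^*/(1+\delta)$.

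## References

[1] Z. Allen-Zhu, L. Orecchia. Nearly linear-time packing and covering LP solvers. *Mathematical Programming*, 175 (2019), 307–353.

[2] A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optimization*, 16 (2006), 697–725.

[3] M.B. Cohen, B. Cousins, Y.T. Lee, X. Yang. A near-optimal algorithm for approximating the John ellipsoid. *Conference on Learning Theory*, 2019. arXiv:1905.11580.

[4] J. Diakonikolas, G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

[5] R.-A. Dragomir, Yu. Nesterov. Convex quartic problems: homogenized gradient method and preconditioning. arXiv:2306.17683, 2023.

[6] V.V. Fedorov. *Theory of Optimal Experiments*. Academic Press, New York, 1972.

[7] F. John. Extremum problems with inequalities as subsidiary conditions. In: *Studies and Essays Presented to R. Courant on his 60th Birthday*. Interscience, New York, 1948, 187–204.

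[8] L.G. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 21 (1996), 307–320.

[9] Yu. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27 (1983), 372–376.

[10] Yu. Nesterov. Rounding of convex sets and efficient gradient methods for linear programming problems. CORE Discussion Paper 2004/04, whose numbering we follow. Journal version: *Optimization Methods and Software*, 23 (2008), 109–128.

[11] Yu. Nesterov. Smoothing technique and its applications in semidefinite optimization. *Mathematical Programming*, 110 (2007), 245–259.

[12] P. Richtárik. Improved algorithms for convex minimization in relative scale. *SIAM J. Optimization*, 21 (2011), 1141–1167.

[13] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, University of Washington, 2008.

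[14] H.P. Wynn. The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics*, 41 (1970), 1655–1664.
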